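# Disjoint Convex Areas and Over-fitting in Convex-area-wise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex-area-wise linear regression (CALR) fits separate linear models on $M$ disjoint convex areas and a default model elsewhere. This paper determines how many areas can be fitted to $n$ noisy observations at random points of $[0,1]^d$, for every fixed $d\ge2$. For all $1\le M\le n$, the worst-case risk of CALR has exact order $(M/n)^{2/(d+1)}$, which is minimax optimal. For areas with a bounded number of facets, the exact order is $(M/n)\log(en/M)$. Thus CALR is consistent exactly when $M=o(n)$. The mixed integer program proposed for CALR keeps the areas disjoint only on the data, and it is consistent exactly when $M=o(n/\log n)$. The main step is a counting theorem: in every dimension, the expected number of families of pairwise disjoint full-dimensional polytopes spanned by $n$ random points is only $e^{\Theta(n)}$.

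## 1 Introduction

Multiple-model linear regression explains a dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ by several linear functions, each responsible for a part of the space. In the version of Lyu and Li [16], called CALR, the parts are $M$ disjoint convex polyhedra and their common complement. Lyu and Li observe that one area per data point over-fits, and they leave the choice of $M$ open. They also present a mixed integer program as an equivalent form of CALR, although it imposes disjointness only at the data points.

This suggests a question. *How many areas can a dataset afford, and does it matter whether they are disjoint in space or only on the data?* The existing results do not answer it, for the following reasons.

1. The sharp results for arbitrary convex areas concern one area. Balko, Scheucher and Valtr [3] showed that convex sets cut $\exp(\Theta(n^{(d-1)/(d+1)}))$ subsets out of $n$ random points, in expectation. One convex set can be estimated at the optimal rate $n^{-2/(d+1)}$, and Han [12] showed that least squares attains this rate for $d\ge4$.

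2. The usual bounds for many areas pay $\log n$ for the position of each area. This gives a risk term $M\log n/n$, as in [7] for rectangles. For a single polytope the logarithm is necessary [6].

3. The known ways of saving this logarithm for arbitrary convex sets rely on planarity. A set of $n$ points in the plane has $e^{O(n)}$ crossing-free graphs [1]. Ge, Shu and Xu [11, Lemma 3.1] recently showed that it has at most $(Cn/M)^{6M}$ partitions into $M$ parts with disjoint convex hulls.

4. These planar statements fail for $d\ge3$. For fixed $M$, the maximum number of such partitions is $\Theta(n^{d\binom M2})$ [2]. Even for random points, every perfect matching is crossing-free.

This paper replaces planarity by an argument about volume, which needs no restriction on the shapes of the areas. Its contributions are as follows.

- Up to constant distortion, $m$ disjoint convex bodies of volume about $1/m$ can be placed in the cube in only $e^{O(m)}$ ways (Theorem 1).
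- The expected number of families of at most $M$ disjoint full-dimensional polytopes spanned by $n$ random points is $\exp(\Theta(M^{2/(d+1)}n^{(d-1)/(d+1)}))$ (Theorem 2). The case $M=1$ is the theorem of [3]. The case $M=n$ is an analogue of [1] for random points in every dimension.
- The worst-case risk of CALR is determined up to constants for all $M$, and a penalty for choosing $M$ is given (Theorem 3).
- The mixed integer program does pay the term $M\log n/n$ (Theorem 4). At $M=n/\log n$ it fits a constant fraction of pure noise, while the risk of CALR tends to zero.

For unrestricted areas, removing the term $M\log n/n$ changes the rate only when $M\gg n/(\log n)^{(d+1)/(d-1)}$. This is the range that decides consistency.

Section 2 defines the problems. Section 3 proves the counting theorems and analyses the risk, and Section 4 concludes. The appendices contain the deferred proofs.

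## 2 Preliminaries and Problem Definition

### 2.1 Datasets and Areas

Let $d\ge2$, $n\ge2$, $1\le M\le n$ and $\Omega=[0,1]^d$. The points of $X=\{x_1,\dots,x_n\}$ are drawn independently from a distribution $\mu$ on $\Omega$ with density between $1/\Lambda$ and $\Lambda$. Almost surely they are in general position. The responses are $y_i=f^*(x_i)+\varepsilon_i$, where $f^*\in L^2(\mu)$ and the $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of $X$.

Write $\|f\|$ for the Euclidean norm of $(f(x_i))_{i\le n}$, put $\|f\|_n^2=\|f\|^2/n$, and let $\|f\|_\mu$ be the norm of $L^2(\mu)$. The closed unit ball is $\mathbb B$.

Fix $K\in\{2,3,\dots\}\cup\{\infty\}$. An *area* is an intersection of at most $K$ closed half-spaces, or of any finite number if $K=\infty$. Positive constants $c,C,C_1,\dots$, and those hidden in $\asymp$, depend only on $d,\Lambda,K$ and on the exponents $b,s$ where these appear.

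For $t\ge1$ put
$$\psi(t)=\begin{cases}t^{(d-1)/(d+1)},&K=\infty,\\ \log(et),&K<\infty,\end{cases}\qquad r_M=M\,\psi(n/M).$$
The function $\psi$ is increasing, $\psi(1)=1$, the ratio $\psi(t)/t$ is decreasing, and $\log(et)\le3\psi(t)$.

An *$\epsilon$-bracket* in an ellipsoid $E$ is a pair of Borel sets $L\subset U\subset E$ with $\operatorname{vol}(U\setminus L)\le\epsilon\operatorname{vol}E$. It *covers* every set between $L$ and $U$.

**Lemma 1.** *Let $0<\epsilon\le1$. The convex subsets of $E$ are covered by $\exp(C\epsilon^{-(d-1)/2})$ $\epsilon$-brackets. If $K<\infty$, the intersections of $E$ with areas are covered by $(e/\epsilon)^C$ $\epsilon$-brackets.*

By affine invariance one may take $E=\mathbb B$. The first statement is then Bronshtein's theorem [5], in the form of [9, Section 8.4]. For the second, round the unit normal and the offset of each half-space to precision $c\epsilon$.

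### 2.2 The Two Versions of CALR

**Definition 1.** Consider the functions $f_0+\sum_{j=1}^M\mathbf 1_{D_j}(f_j-f_0)$, where the $f_j$ are affine and the $D_j$ are areas, possibly empty. Such a function belongs to $\mathcal F_M$ if the $D_j$ are pairwise disjoint. It belongs to $\mathcal G_M$ if no point of $X$ lies in two of them. Let $\hat f_M$ and $\hat g_M$ be measurably chosen minimizers of $\|y-f\|$ over $\mathcal F_M$ and $\mathcal G_M$, respectively.

The minimizers exist because, on $X$, each class is a finite union of linear subspaces. The estimator $\hat f_M$ solves the CALR problem [16, Definition 4].

For $K<\infty$, the estimator $\hat g_M$ solves the optimizing version [16, Definition 6]. Indeed, the constraint $\sum_jI_{ij}\le1$ of that program says exactly that $x_i$ lies in at most one area. Its margin constraints can always be met by slightly enlarging the half-spaces and rescaling their equations.

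### 2.3 Standard Ellipsoids

Let $\mathcal A$ be a maximal set of positive definite $d\times d$ matrices such that no two distinct members satisfy $A/4\preceq B\preceq4A$. Each compact set of positive definite matrices contains finitely many members of $\mathcal A$.

**Definition 2.** A *standard ellipsoid* is a subset of $\Omega$ of the form $E=z+A^{1/2}\mathbb B$, with $A\in\mathcal A$ and $z\in d^{-1/2}A^{1/2}\mathbb Z^d$. Put $\tilde E=z+9d\,A^{1/2}\mathbb B$. A *packing* is a finite set of pairwise disjoint standard ellipsoids. For $0<v\le1$, let $\mathcal E_v$ be the set of standard ellipsoids with volume in $(v/2,v]$.

Each $\mathcal E_v$ is finite. A point lies in at most $C$ standard ellipsoids with a given matrix.

**Lemma 2.** *For every convex body $P\subset\Omega$ there is a standard ellipsoid $E$ with $E\subset P\subset\tilde E$.*

*Proof.* John's theorem gives $z_0+A_0^{1/2}\mathbb B\subset P\subset z_0+dA_0^{1/2}\mathbb B$. Maximality of $\mathcal A$, applied to $A_0/16$, gives $A\in\mathcal A$ with $4A\preceq A_0\preceq64A$. Choose a lattice point $z$ with $z-z_0\in\frac12A^{1/2}\mathbb B$. Then $z+A^{1/2}\mathbb B\subset P\subset z+(8d+1)A^{1/2}\mathbb B$. ∎

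## 3 Counting and Analysis

### 3.1 Counting Packings

In a family of $N$ members of $\mathcal E_v$, volume alone forces some member to meet about $Nv$ members. The key point is that the true number is a higher power of $Nv$, because ellipsoids of different shapes have small intersections. The similarity of two shapes is measured by
$$k(A,B)=\frac{(\det A\,\det B)^{1/2}}{\det(A+B)}.$$

**Lemma 3.** *Let $s>(d-1)/2$. Every finite $\mathcal A'\subset\mathcal A$ satisfies $\sum_{A,B\in\mathcal A'}k(A,B)^s\le C|\mathcal A'|$.*

This is a Schur test with Gindikin's beta integral for the cone of positive definite matrices [10]. A complete proof is in Appendix A. The next lemma combines it with a second moment argument in the manner of Córdoba [8].

**Lemma 4.** *Let $b>d$ and $\eta=1/(b-1)$. In every family $\mathcal U\subset\mathcal E_v$ of size $N\ge1$, some member meets at least $c_1(Nv)^{1+\eta}$ members, itself included.*

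*Proof.* For $E,E'\in\mathcal U$ with matrices $A,B$, put $\theta(E,E')=\operatorname{vol}(E\cap E')/v$. Any $x,x'\in E\cap E'$ satisfy $(x-x')^{\top}(A^{-1}+B^{-1})(x-x')\le8$. Since $\det A\asymp\det B\asymp v^2$,
$$\theta(E,E')\le\frac Cv\Big(\frac{\det A\,\det B}{\det(A+B)}\Big)^{1/2}\le C\,k(A,B)^{1/2}.$$

Let $m(x)$ count the members of $\mathcal U$ containing $x$, so that $Nv/2\le\int_\Omega m\le Nv$. Apply Lemma 3 with $s=(b-1)/2$ to the matrices of these members, each of which occurs at most $C$ times. This gives
$$\sum_{E,E'}\theta(E,E')^b=\frac1v\int_\Omega\sum_{E,E'\ni x}\theta(E,E')^{b-1}\,dx\le\frac Cv\int_\Omega m\le CN.$$

On the other hand, $\sum_{E,E'}\theta(E,E')=v^{-1}\int_\Omega m^2\ge N^2v/4$. If $I$ ordered pairs of members intersect, Hölder's inequality gives $N^2v/4\le(CN)^{1/b}I^{1-1/b}$. Hence $I/N\ge c_1(Nv)^{b/(b-1)}$. ∎

**Theorem 1.** *(1) Let $b>d$, $0<v\le1$ and $0<\lambda\le1$. Then*
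$$\sum_{\text{packings }\mathcal I\subset\mathcal E_v}\lambda^{|\mathcal I|}\le\exp\big(C\lambda^{1/b}/v\big).$$
*In particular, $\mathcal E_v$ contains at most $(C/(mv))^{bm}$ packings of size $m\ge1$.*

*(2) For every $M\ge1$,*
$$\sum_{\text{all packings }\mathcal I}\ \prod_{E\in\mathcal I}\min\{1,M\operatorname{vol}E\}^{d+1}\le e^{CM}.$$

*Proof.* (1) We use the maximum degree branching of Kleitman and Winston [15]. For $\mathcal U\subset\mathcal E_v$, let $\Phi(\mathcal U)$ be the sum of $\lambda^{|\mathcal I|}$ over the packings $\mathcal I\subset\mathcal U$. Define $N_0$ by $c_1\lambda(N_0v)^{1+\eta}=2+2/\eta$, and put
$$g(t)=\lambda\min\{1,(t/N_0)^{-1-\eta/2}\},\qquad F(N)=\int_0^Ng(t)\,dt.$$
We prove $\Phi(\mathcal U)\le e^{F(N)}$ by induction on $N=|\mathcal U|$. The case $N=0$ is clear.

Let $E\in\mathcal U$ meet the largest number $\Delta\ge1$ of members, and write $g=g(N)$. Separate the packings according to whether they contain $E$. As $g(t)$ is nonincreasing,
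$$\Phi(\mathcal U)\le e^{F(N-1)}+\lambda e^{F(N-\Delta)}\le e^{F(N)}e^{-g}\big(1+\lambda e^{-g(\Delta-1)}\big).$$
It suffices to show that $\lambda e^{-g(\Delta-1)}\le g$. If $N\le N_0$, this holds because $g=\lambda$. If $u=N/N_0>1$, Lemma 4 gives $g\Delta\ge(2+2/\eta)u^{\eta/2}$. Since $g\le1$,
$$g(\Delta-1)\ge(1+2/\eta)u^{\eta/2}\ge(1+\eta/2)\log u=\log(\lambda/g).$$
This completes the induction.

Finally, $F(\infty)=(1+2/\eta)\lambda N_0=C\lambda^{1/b}/v$. A packing of size $m$ exists only if $mv\le2$, and $\lambda=(mv/2)^b$ gives the stated count.

(2) Split each packing among the classes $\mathcal E_{2^{-j}}$, $j\ge0$. Apply (1) to class $j$ with $b=d+\frac12$ and $\lambda=\min\{1,M2^{-j}\}^{d+1}$. The logarithm of the sum is at most
$$C\sum_{j\ge0}2^j\min\{1,M2^{-j}\}^{(d+1)/b}\le CM,$$
because $(d+1)/b>1$. ∎

### 3.2 Counting Disjoint Areas on a Dataset

**Definition 3.** An *island* is the intersection of $X$ with an area. An *admissible family* is a set of islands that have at least $d+1$ points each and pairwise disjoint convex hulls. Let $Z_M$ be the number of admissible families with at most $M$ members, including the empty family.

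**Theorem 2.** *We have $\log\mathbb EZ_M\le Cr_M$. If $n\ge d+1$, then also $\mathbb E\log Z_M\ge cr_M$.*

*Proof.* The lower bound is in Appendix B. For the upper bound, fix a list of brackets in $\tilde E$ for each standard ellipsoid $E$, depending on $t=n\operatorname{vol}E$.

- If $t\le1$, the list is the single pair $(\emptyset,\tilde E)$.
- If $t>1$, apply Lemma 1 with $\epsilon=\psi(t)/t$. The list has at most $e^{C\psi(t)}$ brackets, each with $n\operatorname{vol}(U\setminus L)\le C\psi(t)$.

Let $S=X\cap D$ be a member of an admissible family. Its hull is a convex body, so Lemma 2 gives $E\subset\operatorname{conv}S\subset\tilde E$. Choose a listed bracket $(L,U)$ covering $D\cap\tilde E$, and put $J=\{i:x_i\in S\setminus L\}$. Then
$$S=(X\cap L)\cup\{x_i:i\in J\}.$$
So the family is determined by $X$ and its *code*, the set of the tuples $(E,L,U,J)$ of its members.

In a code, the ellipsoids form a packing, the sets $J$ are pairwise disjoint, and $|J|\ge d+1$ whenever $t\le1$. A fixed code can occur only if $x_i\in U\setminus L$ for each tuple and each $i\in J$. Since the sets $J$ are disjoint, this has probability at most $\prod(\Lambda\operatorname{vol}(U\setminus L))^{|J|}$. Summing over codes gives
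$$\mathbb EZ_M\le\sum_{|\mathcal I|\le M}\ \prod_{E\in\mathcal I}\phi(E),\qquad \phi(E)=\begin{cases}\sum_{h\ge d+1}(Ct)^h/h!\le C't^{d+1},&t\le1,\\ e^{C\psi(t)},&t>1.\end{cases}$$

Put $t_0=n/M$, so that $t/t_0=M\operatorname{vol}E$. The properties of $\psi$ give $t_0^{d+1}\le e^{C\psi(t_0)}$, and $\psi(t)\le\psi(t_0)(1+t/t_0)$ for $t\ge1$. Hence, in both cases,
$$\phi(E)\le\min\{1,M\operatorname{vol}E\}^{d+1}\exp\big(C\psi(t_0)(1+M\operatorname{vol}E)\big).$$
A packing with at most $M$ members satisfies $\sum_E(1+M\operatorname{vol}E)\le2M$. Theorem 1(2) now gives $\mathbb EZ_M\le e^{2Cr_M}e^{CM}$, and $M\le r_M$. ∎

A set of at most $dM$ indices is a union of $d$ sets of at most $M$ indices. So the number of such sets is at most
$$(en/M)^{dM}\le e^{Cr_M}.\tag{1}$$

**Corollary 1.**

*(1) For $n\ge d+1$, the expected number of families of pairwise disjoint $d$-dimensional polytopes with vertices in $X$ is $e^{\Theta(n)}$.*

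*(2) Colour $X$ red and blue uniformly at random. With probability at least $1-2^{-n/2}$, every partition of $X$ into monochromatic parts with disjoint convex hulls has more than $cn$ parts.*

*(3) For $0<\epsilon\le1$, the unions of at most $M$ disjoint convex bodies in $\Omega$ have an $\epsilon$-net of size $\exp(CM\epsilon^{-(d-1)/2})$ for the volume of the symmetric difference.*

*Proof.* Take $K=\infty$. Part (1) is Theorem 2 with $M=n$.

For (2), suppose such a partition has at most $M$ parts. The colouring is determined by the admissible family of red parts of size at least $d+1$, and by at most $dM$ further red points. By Theorem 2 and (1), the expected number of such colourings is at most $e^{Cr_M}$. This is at most $2^{n/2}$ for $M\le cn$.

For (3), discard the bodies of volume below $\epsilon/M$ and apply Lemma 2 to the others. By Theorem 1(2), at most $(C/\epsilon)^{(d+1)M}$ packings arise. Replace each body by the lower set of an $\epsilon$-bracket in $\tilde E$ from Lemma 1. The total error is at most $C\epsilon$, and rescaling $\epsilon$ finishes the proof. ∎

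For $d\ge3$, Theorem 2 needs both a size condition and randomness. Islands of size two would allow all perfect matchings. For a bad non-random set, replace each of $n/d$ generic points by a tight cluster of $d$ points. Every matching of the clusters is then admissible for $K=\infty$, which gives $n^{cn}$ families.

### 3.3 Analysis of Risk

Put $a_M=\inf_{g\in\mathcal F_M}\|g-f^*\|_\mu^2$.

**Theorem 3.** *The following hold for all $1\le M\le n$.*

*(1) $\mathbb E\|\hat f_M-f^*\|_n^2\le2a_M+C\sigma^2r_M/n$.*

*(2) The worst-case risk satisfies*
$$\sup_{f^*\in\mathcal F_M}\mathbb E\|\hat f_M-f^*\|_n^2\asymp\begin{cases}\sigma^2(M/n)^{2/(d+1)},&K=\infty,\\ \sigma^2(M/n)\log(en/M),&K<\infty.\end{cases}$$
*For $K=\infty$ the lower bound holds for every estimator, in both $\|\cdot\|_n$ and $\|\cdot\|_\mu$, even if $0\le f^*\le\sigma$.*

*(3) Let $(\tilde m,\tilde f)$ minimize $\|y-f\|^2+\kappa\sigma^2r_m$ over $1\le m\le n$ and $f\in\mathcal F_m$. If $\kappa$ is at least a suitable constant, then*
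$$\mathbb E\|\tilde f-f^*\|_n^2\le2\min_{1\le m\le n}\{a_m+\kappa\sigma^2r_m/n\}.$$

*(4) If $|f^*|\le B$ and $\bar f_M$ is $\hat f_M$ clipped to $[-B,B]$, then $\mathbb E\|\bar f_M-f^*\|_\mu^2\le6a_M+C(\sigma^2+B^2)r_M/n$.*

*Proof.* Given Theorem 2, parts (1) and (3) follow from the usual Gaussian model selection argument [4].

Take an admissible family with at most $m$ members and a set $J$ of at most $dm$ other points. Consider the vectors that are affine on each member, arbitrary on $J$, and affine on the remaining points. Together with the vector of $f^*$, they span a subspace of $\mathbb R^n$ of dimension at most $Cm$. Let $\mathcal V_m$ be the collection of these subspaces. It depends only on $X$ and $f^*$, and Theorem 2 and (1) give
$$\mathbb E|\mathcal V_m|\le e^{Cr_m}.\tag{2}$$
Every $f\in\mathcal F_m$ lies in some $V\in\mathcal V_m$, because its areas with at most $d$ data points hold at most $dm$ points in total.

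Let $W_m=\max_{V\in\mathcal V_m}\|\Pi_V\varepsilon\|^2/\sigma^2$, where $\Pi_V$ is the orthogonal projection. Since $\mathbb E\exp(\chi^2_q/4)=2^{q/2}$,
$$\mathbb Ee^{W_m/4}\le e^{C_1r_m},\qquad\text{and hence}\qquad\mathbb EW_m\le4C_1r_m.\tag{3}$$

Suppose that $f\in\mathcal F_m$ satisfies $\|y-f\|^2\le\|y-g\|^2+\tau$. Expand the squares and use $2\langle\varepsilon,f-f^*\rangle\le\frac12\|f-f^*\|^2+2\sigma^2W_m$. This gives
$$\tfrac12\|f-f^*\|^2\le\|g-f^*\|^2+2\langle\varepsilon,f^*-g\rangle+2\sigma^2W_m+\tau.\tag{4}$$
For a fixed $g\in\mathcal F_M$ the inner product has mean zero. Taking $f=\hat f_M$, $m=M$ and $\tau=0$ proves part (1).

For part (3), take $f=\tilde f$, $m=\tilde m$ and $\tau=\kappa\sigma^2(r_M-r_{\tilde m})$. If $\kappa\ge8(C_1+1)$, then Jensen's inequality, (3) and $r_m\ge m$ give
$$\mathbb E\max_m(2W_m-\kappa r_m)\le8\log\sum_{m\ge1}e^{-m}<0.$$
Taking expectations in (4), and minimizing over $g$ and $M$, proves part (3).

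The upper bounds of part (2) follow from part (1). The lower bounds are in Appendix B, and part (4) is in Appendix D. ∎

### 3.4 Analysis of the Optimizing Version

Areas that may cross between the data points can collect much more noise. The next lemma is proved in Appendix C.

**Lemma 5.** *Let $n$ be large and $k=\lfloor(\log n)/50\rfloor$. Let $Y$ be the largest number of disjoint $k$-point subsets of $X$, each of which is cut out by a slab and has $\varepsilon_i\ge\sigma$ at all its points. Then $\mathbb EY\ge cn/k$.*

**Theorem 4.** *For $2\le K<\infty$ and $1\le M\le n$,*
$$\sup_{f^*\in\mathcal F_M}\mathbb E\|\hat g_M-f^*\|_n^2\asymp\sigma^2\min\Big\{1,\frac{M\log n}{n}\Big\}.$$
*The lower bound holds at $f^*=0$.*

*Proof.* Half-spaces cut at most $Cn^d$ subsets out of $X$. So on $X$, the class $\mathcal G_M$ is a union of at most $(Cn^d)^{KM}$ subspaces of dimension at most $CM$. The proof of Theorem 3(1) then gives the bound $C\sigma^2M\log n/n$. Also, $\|\hat g_M-f^*\|\le2\|\varepsilon\|$ gives the bound $4\sigma^2$.

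Now let $f^*=0$. The class $\mathcal G_M$ is closed under scalar multiplication, so $\hat g_M$ is orthogonal to its residual. Hence every $g\in\mathcal G_M$ satisfies
$$\|\hat g_M\|^2=\|\varepsilon\|^2-\|\varepsilon-\hat g_M\|^2\ge2\langle\varepsilon,g\rangle-\|g\|^2.\tag{5}$$
Use $\min\{M,Y\}$ slabs from Lemma 5 as areas, with local value $\sigma$ and default value $0$. The right side of (5) is then at least $\sigma^2k\min\{M,Y\}$. Since $Y\le n/k$, we have $\min\{M,Y\}\ge Y\min\{1,Mk/n\}$. Taking expectations proves the lower bound for large $n$. For bounded $n$, apply (5) with a $g$ that fits one data point. ∎

## 4 Conclusion and Future Work

Disjointness in space regularizes convex-area-wise regression in every fixed dimension. With it, $n$ observations support any $o(n)$ areas of arbitrary shape. With disjointness only on the data, they support $o(n/\log n)$ areas and no more. The two formulations of CALR are therefore not statistically equivalent.

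Three questions remain. The first is whether the size $d+1$ in Definition 3 can be lowered to $d$ when $d\ge3$. The second is the best dependence of the constants on $d$ and $K$. The third is computational: the results concern exact minimizers, and this paper gives no efficient algorithm that attains their risk.

## Appendix

### A Proof of Lemma 3

On the positive definite matrices, let $\nu(dY)=(\det Y)^{-(d+1)/2}dY$. Both $\nu$ and $k$ are invariant under $Y\mapsto GYG^\top$ for invertible $G$. Write $Y=TT^\top$, with $T$ lower triangular and $t_{ii}>0$. The Jacobian is $2^d\prod_it_{ii}^{d+1-i}$, so $\nu(dY)=2^d\prod_it_{ii}^{-i}\,dT$.

Fix $\beta$ with $-1<\beta<2s-d$, and put $h(Y)=\prod_it_{ii}^{\beta+i-s}$. Then
$$\int k(I,Y)^sh(Y)\,\nu(dY)=2^dJ_d(s),\qquad J_d(s)=\int\det(I+T^\top T)^{-s}\prod_it_{ii}^\beta\,dT.$$

We show that $J_d(s)$ is finite. Let $(u^\top,t)$ be the last row of $T$, let $T'$ be its leading block of order $d-1$, and put $Q=I+T'^\top T'$. Then
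$$\det(I+T^\top T)=\det Q\cdot(1+u^\top Q^{-1}u+t^2).$$
The substitution $u=Q^{1/2}w$ gives
$$J_d(s)=J_{d-1}\big(s-\tfrac12\big)\int_{\mathbb R^{d-1}\times(0,\infty)}(1+|w|^2+t^2)^{-s}\,t^\beta\,dw\,dt,\qquad J_0=1.$$
The last integral converges because $\beta>-1$ and $d+\beta<2s$. These conditions persist when $(d,s)$ is replaced by $(d-1,s-\frac12)$. By induction, $C_0=2^dJ_d(s)$ is finite.

For lower triangular $G$ with positive diagonal, $h(GYG^\top)=h(GG^\top)h(Y)$. Invariance therefore gives $\int k(Y',Y)^sh(Y)\,\nu(dY)=C_0h(Y')$ for every $Y'$. Since $k$ is symmetric and $2\le h(Y)/h(Y')+h(Y')/h(Y)$, every Borel set $W$ satisfies
$$\iint_{W\times W}k^s\,d\nu\,d\nu\le C_0\,\nu(W).$$

Take for $W$ the union of the sets $W_A=\{Y:A/2\preceq Y\preceq2A\}$, $A\in\mathcal A'$. They are disjoint by the choice of $\mathcal A$, and they all have the same finite positive measure. On $W_A\times W_B$ we have $k\ge4^{-d}k(A,B)$. The lemma follows. ∎

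### B Lower Bounds in Theorems 2 and 3

**The case $K<\infty$.** Sort $X$ by the first coordinate and form $N=\lfloor n/(d+1)\rfloor$ consecutive blocks of size $d+1$. Every set of blocks is admissible. With $M'=\min\{M,N\}$, this gives $Z_M\ge(1+\lfloor N/M'\rfloor)^{M'}\ge e^{cr_M}$.

For the risk, let $f^*=0$. Inequality (5) also holds for $\hat f_M$ and $\mathcal F_M$. Form $M$ disjoint groups of $\lfloor n/M\rfloor$ indices, and select the largest $|\varepsilon_i|$ in each group. Isolate the selected points by disjoint parallel slabs, fit them exactly, and use default value $0$. The maximum of $q$ independent $\chi_1^2$ variables has mean at least $c\log(eq)$. Hence $\mathbb E\|\hat f_M\|^2\ge c\sigma^2r_M$.

**The case $K=\infty$.** We use $M$ copies of the classical cap construction, as found in [6]. Place $M$ disjoint balls of radius $cM^{-1/d}$ in $\Omega$. In each, cut off by open half-spaces at least $c(n/M)^{(d-1)/(d+1)}$ disjoint caps of angular radius $c'(M/n)^{1/(d+1)}$. Each cap has volume of order $1/n$.

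In each cap choose a polytope with at least half its volume. In each ball take the convex hull of the chosen polytopes. The caps meet these $M$ hulls in $N\ge cr_M$ disjoint *cells*. For small $c'$, every cell has probability between $c/n$ and $1/(2n)$. So for each $q\le\min\{n,d+1\}$, a given cell contains exactly $q$ data points with probability at least $c$.

For $\omega\in\{0,1\}^N$, remove from the hulls the cells with $\omega_l=0$. What remains is a union $G_\omega$ of $M$ disjoint areas.

Those islands of these areas that have at least $d+1$ points form an admissible family. This family determines $\omega_l$ for every cell with exactly $d+1$ data points. Hence $\mathbb E\log Z_M\ge cN$ for $n\ge d+1$.

For the risk, let $f^*=\sigma\mathbf 1_{G_\omega}$ with $\omega$ uniformly random, and condition on $X$. If cell $l$ contains exactly one point $x_i$, the data depend on $\omega_l$ only through $y_i=\sigma\omega_l+\varepsilon_i$. Every estimator then has mean squared error at least $c\sigma^2$ at $x_i$. If cell $l$ is empty, the data are independent of $\omega_l$, and the mean squared error is at least $\sigma^2/4$ throughout the cell. Summing over the cells gives average risk at least $c\sigma^2N/n$ in both norms. ∎

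### C Proof of Lemma 5

The proof is Rödl's nibble [17] in Kahn's fractional form [14]. It is given in full because $k$ grows with $n$.

Let $w$ assign nonnegative weights to the $k$-subsets of $\{1,\dots,n\}$, where $k\ge2$. Write $|w|$ for the total weight, $w(u)$ for the weight of the sets containing $u$, and $w(u,u')$ for that of the sets containing both $u$ and $u'$. Call $w$ *$\delta$-spread* if $w(u)\le1$ and $w(u,u')\le\delta$ for all $u\ne u'$.

**Lemma 6.** *Let $w$ be $\delta$-spread, with $4k^2\delta\le1$, and let $0<p\le2$. Let the subsets $A\subset\{1,\dots,n\}$ fire independently with probabilities $1-e^{-\rho_A}$, where $\sum_{A\ni u}\rho_A=p$ and $\sum_{A\ni u,u'}\rho_A\le p\delta$ for all $u\ne u'$. Say that a set survives if it meets no fired set. Then there is an $e^{pk}\delta$-spread weighting $w'$, supported on the surviving sets in the support of $w$, with*
$$\mathbb E|w'|\ge e^{-p}|w|-Cnke^k\sqrt\delta.$$

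*Proof.* Put $\gamma=4k^2\delta$. By the Bonferroni inequalities, a set of $q\le2k$ points survives with probability between $e^{-pq}$ and $e^{-pq+\gamma}$. A single point survives with probability exactly $e^{-p}$.

Let $\tilde w_S=e^{p(k-1)}w_S$ if $S$ survives, and $\tilde w_S=0$ otherwise. Then $\mathbb E|\tilde w|\ge e^{-p}|w|$. Given that $u$ survives, $\tilde w(u)$ has mean at least $w(u)$, and its second moment is at most
$$e^\gamma\sum_{S,S'\ni u}w_Sw_{S'}e^{p(|S\cap S'|-1)}\le e^\gamma\big(w(u)^2+k\delta e^{2k}\big).$$
Here we used that the pairs $S,S'$ sharing a second point have total weight at most $k\delta$.

So the conditional mean of $(\tilde w(u)-w(u))^2$ is at most $Ck^2e^{2k}\delta$. If $u$ does not survive, then $\tilde w(u)=0$. Therefore $\mathbb E(\tilde w(u)-1)_+\le Cke^k\sqrt\delta$.

Visit the points in turn. Whenever the weight at a point exceeds $1$, scale down the sets through it until that weight is $1$. This loses at most $\sum_u(\tilde w(u)-1)_+$ in total and produces $w'$. ∎

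*Initial weights.* Let $z_i$ be the projection of $x_i$ to the first two coordinates. Call $i$ *crowded* if another $z_j$ lies within $n^{-2/3}$ of $z_i$. The expected number of crowded indices is $O(n^{2/3})$.

Given $X$, choose a uniformly random unit vector $\xi\in\mathbb R^2$. Sort the indices by $\xi\cdot z_i$ and form $\lfloor n/k\rfloor$ consecutive blocks of size $k$. Each block is cut out by a slab. Discard the blocks that contain a crowded index. Also discard those on which $\xi\cdot z_i$ varies by more than $n^{-5/6}$; there are at most $\sqrt2\,n^{5/6}$ of these.

Let $w_S$ be the probability, over $\xi$, that $S$ is a remaining block. Then $w(u)\le1$ and $\mathbb E|w|=(1-o(1))n/k$. If $w(u,u')>0$, then $|z_u-z_{u'}|\ge n^{-2/3}$, so
$$w(u,u')\le\Pr_\xi\big(|\xi\cdot(z_u-z_{u'})|\le n^{-5/6}\big)\le n^{-1/6}.$$

*Selecting the noise.* Apply Lemma 6 with only singletons firing, where $\{i\}$ fires if $\varepsilon_i<\sigma$. Here $e^{-p}=\Pr(N(0,1)\ge1)>e^{-2}$. From now on, every set of positive weight has $\varepsilon_i\ge\sigma$ at all its points.

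*Selecting disjoint sets.* Apply Lemma 6 for $k$ more rounds with $p=1/k$. In each round use $\rho_S=w_S/k$ and $\rho_{\{u\}}=(1-w(u))/k$ for the current $w$, and $\rho_A=0$ for all other sets.

The spread parameter never exceeds $e^{3k}n^{-1/6}$, so the lemma applies for large $n$. Each of its $k+1$ error terms is at most
$$Cnke^{5k/2}n^{-1/12}\le Ckn^{29/30}.$$
Hence $\mathbb E|w|\ge(e^{-3}-o(1))n/k$ at the start of every round.

In each round, keep the fired $k$-sets that meet no other $k$-set fired in that round. All kept sets are disjoint, because later weights are supported on survivors. The values $\rho_{S'}$ of the $k$-sets meeting a given $S$ sum to at most $1$. So $S$ is kept with probability at least $(1-e^{-w_S/k})e^{-1}\ge w_S/(2ek)$. Summing over $S$ and the $k$ rounds gives $\mathbb EY\ge cn/k$. ∎

### D Proof of Theorem 3(4)

We use two results of Pollard and Haussler [13], whose constants are absolute. Let $\mathcal H$ be a class of functions with values in $[0,1]$ that is permissible in the measurability sense of [13]. The Borel-parametrized class below has this property. Let $N(\epsilon)$ be the covering number of $\mathcal H$ in the empirical $L^1$ metric of $2n$ independent points from $\mu$. First,
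$$\Pr\Big(\exists h\in\mathcal H:\ \int h\,d\mu>\frac3n\sum_{i=1}^nh(x_i)+\epsilon\Big)\le4\,\mathbb E[N(c\epsilon)]\,e^{-cn\epsilon}.$$
Second, a linear space of functions of dimension $q\ge1$, clipped to $[-1,1]$, has $L^1$ covering number at most $(C/\epsilon)^{2q}$ for every probability measure and every $0<\epsilon\le1$.

Let $\mathcal H$ consist of the functions $(\bar f-f^*)^2/(4B^2)$, where $\bar f$ is a clipped member of $\mathcal F_M$. Apply (2) to $2n$ points, and the second result to each subspace. For $r_M/n\le\epsilon\le1$ this gives
$$\mathbb E[N(c\epsilon)]\le e^{Cr_M}(Cn/M)^{CM}\le e^{C'r_M}.$$
Integrating the first result over $\epsilon$ now gives
$$\mathbb E\|\bar f_M-f^*\|_\mu^2\le3\,\mathbb E\|\bar f_M-f^*\|_n^2+CB^2r_M/n.$$
Clipping does not increase the error at any point, so Theorem 3(1) completes the proof. ∎
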